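\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pb}{\mathbb{P}^\flat}
\newcommand{\n}{\mathfrak{N}}
\newcommand{\Is}{\mathcal{I}_s}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vect}{vec}

\title{A short proof of bootstrap validity for multiscale break detection\\
in high-dimensional covariance structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
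\maketitle

\begin{abstract}
We consider Avanesov's multiscale test for a break in a high-dimensional
covariance matrix and give a short proof that its bootstrap calibration is
valid. No central limit theorem, Gaussian comparison theorem or
anti-concentration inequality is imported. A single interpolation, with a
moving threshold, handles both the data and the bootstrap sample. The proof
also yields more than the original statement: the number of window sizes drops
out of the growth condition, and for a bounded sub-Gaussian constant the power
of the logarithm falls from $8$ to $5$.
\end{abstract}

\section{Introduction}

A break in the covariance structure of a high-dimensional sequence can be
detected by comparing empirical covariances in two adjacent moving windows. Wide
windows see small breaks and narrow ones locate them, so Avanesov \cite{Av} runs
a whole set $\n$ of window sizes at once. Each size has its own threshold. The
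thresholds are bootstrap quantiles taken at a common level, and this level is
itself chosen by the bootstrap. The main theorem of \cite{Av}, Theorem~1 there,
states that the resulting test has asymptotically exact size. That theorem is
the subject of this paper.

The proof in \cite{Av} applies the central limit theorem of \cite{CCK17} to the
data and to the bootstrap sample, and links the two limits by a Gaussian
comparison theorem. It then removes the randomness of the thresholds by a
sandwiching argument, which involves differentiating the Gaussian distribution
function along a curve of quantiles. A related test is analysed along the same
lines in \cite{AB}. We know of no other proof of the theorem.

This route multiplies a Kolmogorov distance by $|\n|$. With $n_-$ the smallest
window size, the finite-sample bound of \cite{Av} is small only if
$|\n|^6\ll n_-$, whereas the theorem allows $|\n|$ to be of order $n_-$ up to
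logarithms. The sharper central limit theorems now available
\cite{CCKK22,GZ,CCKK26} do not close this gap by substitution, since even a rate
$n_-^{-1/2}$ would require $|\n|^2\ll n_-$. Relative error bounds suited to
testing many groups are obtained in \cite{CC}, on top of the much longer
analysis of \cite{CCKK26}. See also \cite{BCEV} for a general bound on the level
of a bootstrapped minimum $p$-value.

We instead put the approximation error into a shift of the thresholds, so that
$|\n|$ multiplies only a negligible probability. The resulting proof
\begin{itemize}
\item uses only calculus, Gaussian integration by parts and the scalar Bernstein
inequality;
\item replaces the two Gaussian approximations and the Gaussian comparison by
one lemma, proved without induction or recursion;
\item treats the random thresholds by monotonicity;
\item covers the whole range stated in \cite{Av}, with a bound free of $|\n|$.
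\end{itemize}
The devices it combines have earlier sources, which are named in the proof
discussion below.

Section~\ref{sec:test} recalls the test and Section~\ref{sec:result} states the
result. Sections~\ref{sec:notation} and~\ref{sec:proof} reduce it to lemmas,
which are proved in Sections~\ref{sec:sandwich}--\ref{sec:conc}.

\section{The approach under study}\label{sec:test}

We work under the null hypothesis, with $X_1,\dots,X_N\in\R^p$ i.i.d.\ and
centered. Fix a set $\n\subset\mathbb N$ of window sizes with minimum $n_-$ and
maximum $n_+<N/2$, and a set $\Is\subseteq\{1,\dots,N\}$ of $s$ indices.

\subsection{Test statistics}

Let $S$ be the diagonal matrix of the standard deviations of the $p^2$
coordinates of $\vect(X_1X_1^T)$, which are assumed positive. Put
\[
Z_i:=S^{-1}\vect\bigl(X_iX_i^T-\E X_1X_1^T\bigr).
\]
For $n\in\n$ the statistic of \cite{Av} is
\begin{equation}\label{eq:B}
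B_n:=\max_{n<t\le N-n+1}\ \frac1{\sqrt{2n}}
\biggl\lVert\,\sum_{i=t-n}^{t-1}Z_i-\sum_{i=t}^{t+n-1}Z_i\biggr\rVert_\infty .
\end{equation}
The unknown mean cancels in the difference. Throughout, $\nrm{\cdot}$ is the
largest absolute entry of a vector or a matrix.

\subsection{Bootstrap calibration scheme}

Let $\hat\mu:=s^{-1}\sum_{i\in\Is}Z_i$. Draw $Z_1^\flat,\dots,Z_N^\flat$
independently and uniformly from the list of $2s$ vectors $\pm(Z_i-\hat\mu)$,
$i\in\Is$, and write $\Pb$ for probability given the data. Define $B_n^\flat$ by
\eqref{eq:B} with $Z_i^\flat$ in place of $Z_i$, and for $\alpha\in(0,1)$ set
\begin{align*}
z_n^\flat(u)&:=\inf\bigl\{z:\Pb\{B_n^\flat>z\}\le u\bigr\},\\
\alpha^*&:=\sup\bigl\{u\in(0,1):
\Pb\{\exists n\in\n:B_n^\flat>z_n^\flat(u)\}\le\alpha\bigr\}.
\end{align*}
The last set contains $\alpha/|\n|$ by the union bound. The thresholds are
$x_n^\flat(\alpha):=z_n^\flat(\alpha^*)$, and a break is declared if some $B_n$
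exceeds its threshold.

\section{Bootstrap validity result}\label{sec:result}

\begin{assumption}\label{ass}
There is $L>0$ such that $\E\exp\bigl((a^TX_1/L)^2\bigr)\le2$ whenever
$\lVert a\rVert_2\le1$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. The law of $X_1$ and $p,\n,\Is,L$ may
depend on $N$, with $\nrm{S^{-1}}=O(1)$. If
\begin{equation}\label{eq:growth}
L^4\log^7(pN)=o\bigl(\min\{n_-,s\}\bigr),
\end{equation}
then
\[
\sup_{0<\alpha<1}\bigl|\Prob\{\forall n\in\n:B_n\le x_n^\flat(\alpha)\}
-(1-\alpha)\bigr|\longrightarrow0 .
\]
For bounded $L$, the exponent $7$ in \eqref{eq:growth} can be replaced by $5$.
\end{theorem}

Theorem~1 of \cite{Av} assumes $|\n|L^4\log^8(pN)=o(\min\{n_-,s\})$, which
implies \eqref{eq:growth}. A finite-sample version, with no condition on
$\nrm{S^{-1}}$, is given in Section~\ref{sec:proof}. Other scalings, including
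the empirical one, are covered by Remark~\ref{rem:scaling}.

\begin{remark}
The condition $\nrm{S^{-1}}=O(1)$ is implicit in \cite{Av}, where this quantity
enters the residuals and is then absorbed into constants. It cannot be omitted.
Take $p=1$, and let $X_1$ equal $\pm1$ with probability $N^{-2}$ each and $0$
otherwise. Assumption~\ref{ass} holds with $L=2$. However, the whole sample
vanishes with probability tending to one, so the acceptance probability is
within $o(1)$ of $\{0,1\}$.
\end{remark}

\paragraph{Proof discussion}
We smooth the indicator of an orthant by the logistic function
$f(x)=(1+\sum_je^{\beta x_j})^{-1}$, whose higher derivatives are dominated
pointwise by its first derivatives. The error of a Gaussian interpolation
consists of higher derivatives, while moving the threshold produces first
derivatives with a sign of our choice. A slowly moving threshold therefore
absorbs the whole error, except on an event of very small probability.

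The function $f$ goes back to McFadden \cite{McF} and is used for Gaussian
approximation in \cite{GZ,CCKK26}. Cancelling third-order terms by
exchangeability is the symmetry argument of Fang and Koike \cite{FK}. Its
trapezoidal form is combined with $f$ and Slepian interpolation in the proof of
\cite[Theorem~2(ii)]{CCKK26}. A threshold moving along the interpolation is used
by Su \cite[Lemma~3.1 and Appendix~B]{Su} to compare coverage at a prescribed
level. These last two arguments are the closest to our Lemma~\ref{lem:gar}, and
the Kolmogorov rate implied by that lemma is the one of \cite{CCKK22}.
Lemma~\ref{lem:anti} is Nazarov's inequality \cite{Naz}, for which a proof by one
integration by parts also appears in \cite{IG}. Enclosing random thresholds
between deterministic ones is the idea of \cite{SW} followed in \cite{Av}. Our
contribution is to arrange the comparison so that it holds for all orthants,
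tolerates a perturbed covariance and has a polynomially small additive error,
and to show that this makes the multiplicity correction harmless.

\section{Notation}\label{sec:notation}

The letters $C,c$ denote positive absolute constants, which may change from line
to line. Inequalities between vectors are coordinatewise, and a scalar added to
a vector is added to every coordinate. We write $B=(B_n)_{n\in\n}$, and likewise
$B^\flat$, $z^\flat(u)$ and $x^\flat(\alpha)$. Put
\begin{gather*}
m:=\min\{n_-,s\},\qquad \ell:=2\log(pN),\qquad \Lambda:=2L^2\nrm{S^{-1}},\\
\nu:=\Lambda\log\Lambda,\qquad R:=(\nu^2\ell^5/m)^{1/4}.
\end{gather*}

We record what is needed from Assumption~\ref{ass}. Let $W$ be a coordinate of
$S^{-1}\vect(X_1X_1^T)$. From $2|xy|\le x^2+y^2$ and the Cauchy--Schwarz
inequality, $\E e^{2|W|/\Lambda}\le2$. Since $\E W^2\ge1$ and $e^x\ge1+x^2$ for
$x\ge0$, this forces $\Lambda\ge2$, so $1\le\nu$ and $\Lambda\le2\nu$. Moreover,
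for every $k$,
\begin{equation}\label{eq:moments}
\E Z_{1k}^2=1,\qquad \E e^{|Z_{1k}|/\Lambda}\le2,\qquad \E Z_{1k}^4\le C\nu^2 .
\end{equation}
The second bound follows by Jensen's inequality. For the third, split at
$|Z_{1k}|=4\nu$:
\[
\E Z_{1k}^4\le16\nu^2+\bigl(\E Z_{1k}^8\;\Prob\{|Z_{1k}|>4\nu\}\bigr)^{1/2}
\le16\nu^2+\bigl(C\Lambda^8\cdot2\Lambda^{-4}\bigr)^{1/2}.
\]

\begin{definition}
A random vector $T$ is \emph{$(\eps,\delta)$-close} to a random vector $G$ if,
for all $x$,
\[
\Prob\{G\le x-\eps\}-\delta\le\Prob\{T\le x\}\le\Prob\{G\le x+\eps\}+\delta .
\]
\end{definition}
By monotone limits, these inequalities extend to $x$ with infinite coordinates.
In particular they pass to marginals.

\section{Proof of bootstrap validity result}\label{sec:proof}

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{ass}, for every $\alpha\in(0,1)$,
\[
\bigl|\Prob\{B\le x^\flat(\alpha)\}-(1-\alpha)\bigr|\le CR .
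\]
\end{theorem}

\begin{proof}
We may assume $R\le c$. By Lemma~\ref{lem:similar}, the sandwiching
Lemma~\ref{lem:sandwich} applies with $\lambda\eps\le CR$ and
$\delta\le CN^{-2}$. As $|\n|<N$, the error is at most $CR+C/N$. Finally,
$1/N\le m^{-1/4}\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\Lambda^2=O(L^4)$. By \eqref{eq:growth}, eventually $\Lambda\le N$, and
then $R^4\le\Lambda^2\ell^7/m\to0$. If $L$ is bounded, then $R^4=O(\ell^5/m)$.
\end{proof}

\section{Sandwiching lemma}\label{sec:sandwich}

\begin{lemma}\label{lem:sandwich}
Let $\Gamma=(\Gamma_n)_{n\in\n}$ have a non-random distribution function $\Psi$
with $\Psi(x+r)-\Psi(x)\le\lambda r$ for all $x$ and all $r\ge0$. Suppose that
$B$ is $(\eps,\delta)$-close to $\Gamma$. Suppose also that, on an event $\Ev$
with $\Prob(\Ev)\ge1-\delta$, so is $B^\flat$ under $\Pb$. Then
\[
\bigl|\Prob\{B\le x^\flat(\alpha)\}-(1-\alpha)\bigr|\le3\rho+\delta,
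\qquad\text{where }\rho:=2\lambda\eps+(|\n|+1)\delta>0 .
\]
\end{lemma}

\begin{proof}
For $u\in\R$ let $z_n(u):=\inf\{z:\Prob\{\Gamma_n>z\}\le u\}\in[-\infty,\infty]$,
and let $H(u):=\Psi(z(u))$. The marginals of $\Gamma$ are continuous, so
$\Prob\{\Gamma_n>z_n(u)\}$ equals $u$ clipped to $[0,1]$. Hence $H(0)=1$,
$H(1)=0$, and $H$ is $|\n|$-Lipschitz by the union bound.

On $\Ev$, closeness of the marginals gives
\[
z^-(u):=z(u+\delta)-\eps\ \le\ z^\flat(u)\ \le\ z(u-\delta)+\eps=:z^+(u).
\]
If $z^-(u)\le x\le z^+(u)$, then
\[
\Prob\{B\le x\}\le\Psi\bigl(z(u-\delta)+2\eps\bigr)+\delta\le H(u)+\rho,
\]
and symmetrically $\Prob\{B\le x\}\ge H(u)-\rho$. On $\Ev$ the same bounds hold
for $\Pb\{B^\flat\le x\}$, in particular at $x=z^\flat(u)$.

\emph{Upper bound.} It is trivial unless $\alpha>2\rho$. In that case choose a
non-random $u\in(0,1)$ with $H(u)=1-\alpha+2\rho$. On $\Ev$ we have
$\Pb\{B^\flat\le z^\flat(u)\}>1-\alpha$. Thus $\alpha^*\ge u$, and
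$x^\flat(\alpha)\le z^+(u)$ because $z^\flat$ is non-increasing. Therefore
\[
\Prob\{B\le x^\flat(\alpha)\}\le\Prob\{B\le z^+(u)\}+\delta
\le1-\alpha+3\rho+\delta .
\]

\emph{Lower bound.} It is trivial unless $1-\alpha>2\rho$. In that case choose
$u\in(0,1)$ with $H(u)=1-\alpha-2\rho$. On $\Ev$ we have
$\Pb\{B^\flat\le z^\flat(u')\}<1-\alpha$ for $u'=u$, hence for all $u'\ge u$.
Thus $\alpha^*\le u$ and $x^\flat(\alpha)\ge z^-(u)$, which gives
\[
\Prob\{B\le x^\flat(\alpha)\}\ge\Prob\{B\le z^-(u)\}-\delta
\ge1-\alpha-3\rho-\delta .\qedhere
\]
\end{proof}

\section{A common Gaussian counterpart of
\texorpdfstring{$B$ and $B^\flat$}{the statistics}}\label{sec:similar}

\begin{lemma}\label{lem:similar}
Let Assumption~\ref{ass} hold and let $R\le c$ for a sufficiently small $c$.
Then the hypotheses of Lemma~\ref{lem:sandwich} hold with
$\lambda=\sqrt{2\ell}$, $\eps=CR/\sqrt\ell$ and $\delta=Ce^{-\ell}$.
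\end{lemma}

\begin{proof}
List the coordinates of all the normalized differences in \eqref{eq:B}, for all
$n$ and $t$ and with both signs. Evaluated at a sequence $Y=(Y_1,\dots,Y_N)$ in
$\R^{p^2}$, they form a vector $T(Y)\in\R^d$, where $d\le2p^2|\n|N<e^\ell$ and
\[
T_j(Y)=\sum_{i}a_{ij}Y_{i,k(j)},\qquad
\sum_ia_{ij}=0,\qquad\sum_ia_{ij}^2=1,\qquad a_{ij}^2\le\frac1m .
\]
If $n(j)$ is the window size of coordinate $j$, then
$\{B\le x\}=\{T_j(Z)\le x_{n(j)}\text{ for all }j\}$, and likewise for any other
sequence in place of $Z$.

Let $\Omega:=\Var Z_1$. Obtain $G$ from $T(Z)$, and $\Gamma$ from $B$, by
replacing the $Z_i$ with i.i.d.\ $\mathcal N(0,\Omega)$ vectors. The coordinates
of $G$ have unit variance, so Lemma~\ref{lem:anti} gives $\lambda=\sqrt{2\ell}$.

Suppose that $Y_1,\dots,Y_N$ are i.i.d., centered, and satisfy
\begin{equation}\label{eq:good}
\nrm{Y_1}\le C\nu\ell,\qquad\max_k\E Y_{1k}^4\le C\nu^2,\qquad
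\nrm{\Var Y_1-\Omega}\le C\nu\sqrt{\ell/m}.
\end{equation}
Since $\sum_i|a_{ij}a_{ij'}|\le1$, we have
$\nrm{\Var T(Y)-\Var G}\le\nrm{\Var Y_1-\Omega}$. Also $\sum_ia_{ij}^4\le1/m$.
Hence Lemma~\ref{lem:gar} applies to $\xi_{ij}=a_{ij}Y_{i,k(j)}$ with
$b=C\nu/\sqrt m$, the condition $b^2\ell^5\le1$ being ensured by $R\le c$. It
shows that $T(Y)$ is $(CR/\sqrt\ell,Ce^{-\ell})$-close to $G$. It remains to
reduce the data and the bootstrap sample to \eqref{eq:good}.

\emph{The data.} Let $\tilde Z_i:=Z_i\one\{\nrm{Z_i}\le2\Lambda\ell\}$. By
\eqref{eq:moments},
\[
q:=\Prob\{\tilde Z_1\ne Z_1\}\le2p^2e^{-2\ell}=2e^{-\ell}/N^2\le1/m .
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:bias}
\nrm{\E\tilde Z_1}\le1/\sqrt m,\qquad
\nrm{\E\tilde Z_1\tilde Z_1^T-\Omega}\le C\nu/\sqrt m .
\end{equation}
So $Y_i=\tilde Z_i-\E\tilde Z_1$ satisfies \eqref{eq:good}. Because
$\sum_ia_{ij}=0$, we have $T(Y)=T(Z)$ outside an event of probability at most
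$Nq\le e^{-\ell}$. This proves the claim for $B$.

\emph{The bootstrap sample.} Apply Lemma~\ref{lem:conc} to the vectors
$\tilde Z_i/\sqrt s$, $i\in\Is$, with $b=C\nu/\sqrt s$. Apply also Bernstein's
inequality \eqref{eq:bernstein}, with $x=2\ell$, to each coordinate of
$s^{-1}\sum_{i\in\Is}\tilde Z_i$. It bounds the deviation by
$2\sqrt{\ell/s}+8\Lambda\ell^2/s\le C\sqrt{\ell/m}$. Together with
\eqref{eq:bias}, this yields an event $\Ev$ of probability at least
$1-Ce^{-\ell}$ on which $\tilde Z_i=Z_i$ for all $i$ and
\[
\Bigl\lVert\frac1s\sum_{i\in\Is}Z_iZ_i^T-\Omega\Bigr\rVert_\infty
\le C\nu\sqrt{\frac\ell m},\qquad
\max_k\frac1s\sum_{i\in\Is}Z_{ik}^4\le C\nu^2,\qquad
\nrm{\hat\mu}\le C\sqrt{\frac\ell m}.
\]
Under $\Pb$ the vector $Z_1^\flat$ is centered, with covariance
$s^{-1}\sum_{i\in\Is}Z_iZ_i^T-\hat\mu\hat\mu^T$. As $\ell\le m$, it satisfies
\eqref{eq:good} on $\Ev$. This proves the claim for $B^\flat$.
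\end{proof}

\begin{remark}\label{rem:scaling}
The variants mentioned in \cite[Remark~1]{Av} follow too. First, let the $k$-th
diagonal entry of $S$ be multiplied by a non-random $r_k\in[r_-,r_+]$, with
$r_->0$. The thresholds $x_{n(j)}$ above become $r_{k(j)}x_{n(j)}$. Thus
Lemma~\ref{lem:similar} holds with $\lambda r_+$ and $\eps/r_-$, and
Theorem~\ref{thm:finite} holds with the bound $CRr_+/r_-$.

Second, let $S$ be replaced by the empirical standard deviations over $\Is$. The
$r_k^2$ are then the diagonal entries of the bootstrap covariance, so
$|r_k-1|\le C\nu\sqrt{\ell/m}$ on $\Ev$. Since
$\Prob\{\nrm\Gamma>2\sqrt\ell\}\le de^{-2\ell}$, closeness bounds $\nrm B$ and
$\nrm{B^\flat}$ by $C\sqrt\ell$ outside events of probability $Ce^{-\ell}$. The
rescaling then moves these vectors by at most $C\nu\ell/\sqrt m\le CR/\sqrt\ell$.
Only the constants in Lemma~\ref{lem:similar} and Theorem~\ref{thm:finite} change.
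\end{remark}

\section{Gaussian approximation and anti-concentration results}\label{sec:gar}

Let $G\sim\mathcal N(0,\Sigma)$ in $\R^d$, where $\Sigma$ may be singular.
Gaussian integration by parts is the identity
$\E[G_jg(G)]=\sum_k\Sigma_{jk}\E\,\partial_kg(G)$, valid for smooth $g$ with
bounded gradient. For $\beta>0$ define on $\R^d$
\[
f(x):=\Bigl(1+\sum_je^{\beta x_j}\Bigr)^{-1},\qquad
\pi_j(x):=e^{\beta x_j}f(x),\qquad w_j:=\beta f\pi_j,\qquad w:=\sum_jw_j .
\]
Then $\sum_j\pi_j=1-f$ and $w=\beta f(1-f)\le\beta$. Differentiation gives
\[
\partial_jf=-w_j,\qquad
\partial_k\pi_j=\beta\pi_j(\one_{j=k}-\pi_k),\qquad
\partial_kw_j=\beta w_j(\one_{j=k}-2\pi_k).
\]
Consequently, with $\partial_v$ the derivative along $v\in\R^d$,
\begin{equation}\label{eq:der}
\sum_{j,k}|\partial_{jk}f|\le3\beta w,\qquad
w_j(x+v)\le e^{3\beta\nrm v}w_j(x),\qquad
|\partial_v^4f|\le C\beta^3\sum_jw_jv_j^4 .
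\end{equation}
The first two bounds are read off from $\partial_kw_j$. For the third, put
$M_r:=\sum_j\pi_jv_j^r$. From $\partial_vf=-\beta fM_1$ and
$\partial_vM_r=\beta(M_{r+1}-M_rM_1)$ we get
\[
\partial_v^4f=\beta^4f\,(24M_1^4-36M_1^2M_2+6M_2^2+8M_1M_3-M_4),
\]
and $|M_r|\le M_4^{r/4}$ for $r\le4$ by H\"older's inequality.

\begin{lemma}\label{lem:gar}
Let $b>0$ and $\ell\ge1$. Let $\xi_1,\dots,\xi_N\in\R^d$ be independent and
centered, with
\begin{equation}\label{eq:cond}
\max\{d,N\}\le e^\ell,\qquad b^2\ell^5\le1,\qquad\nrm{\xi_i}\le b\ell,\qquad
\max_j\sum_i\E\xi_{ij}^4\le b^2 .
\end{equation}
If $T:=\sum_i\xi_i$ satisfies $\nrm{\Var T-\Sigma}\le b\sqrt\ell$, then $T$ is
$(Cb^{1/2}\ell^{3/4},Ce^{-\ell})$-close to $G$.
\end{lemma}

\begin{proof}
Put $h:=b^{1/2}\ell^{3/4}$ and $\beta:=\ell/h$, so that
\[
\beta b\sqrt\ell=\beta^3b^2=h,\qquad\beta b\ell\le1 .
\]
Let $\xi_i'$ be a copy of $\xi_i$, with $G$ and all the $\xi_i,\xi_i'$
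independent. Set $D_i:=\xi_i-\xi_i'$ and $V:=\frac12\sum_iD_iD_i^T$. Then
$\E V=\Var T$ and $\beta\nrm{D_i}\le2$.

\emph{Step 1: interpolation.} Fix $y\in\R^d$ and a speed $\kappa\in\R$. For
$\theta\in[0,1]$ let
\[
U:=\sqrt\theta\,T+\sqrt{1-\theta}\,G-y+\kappa(1-\theta),\qquad
\varphi(\theta):=\E f(U).
\]
The function $\varphi$ is continuous. For $0<\theta<1$, integration by parts in
$G$ gives
\begin{equation}\label{eq:phi}
\varphi'(\theta)=\kappa\,\E w(U)
+\frac1{2\sqrt\theta}\sum_i\E\bigl[\xi_i^T\nabla f(U)\bigr]
-\frac12\,\E\langle\Sigma,\nabla^2f(U)\rangle ,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

Let $g_i(r):=D_i^T\nabla^2f(U-r\sqrt\theta D_i)D_i$. The vector $\xi_i'$ is
centered and independent of $U$. Exchanging $\xi_i$ and $\xi_i'$ preserves the
joint law and maps $(D_i,U)$ to $(-D_i,U-\sqrt\theta D_i)$. Hence
$\E g_i(0)=\E g_i(1)$ and
\begin{align*}
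\E\bigl[\xi_i^T\nabla f(U)\bigr]=\E\bigl[D_i^T\nabla f(U)\bigr]
&=\tfrac12\,\E\bigl[D_i^T\bigl(\nabla f(U)-\nabla f(U-\sqrt\theta D_i)\bigr)\bigr]\\
&=\frac{\sqrt\theta}2\,\E\int_0^1g_i(r)\,dr .
\end{align*}
By the trapezoid rule and the last two bounds in \eqref{eq:der},
\[
\Bigl|\E\int_0^1g_i(r)\,dr-\E g_i(0)\Bigr|
\le\frac1{12}\,\E\max_{[0,1]}|g_i''|
\le C\beta^3\,\E\sum_jw_j(U)D_{ij}^4 .
\]
Now $\frac12\sum_ig_i(0)=\langle V,\nabla^2f(U)\rangle$. Substituting into
\eqref{eq:phi} and using the first bound in \eqref{eq:der}, we find
\[
|\varphi'(\theta)-\kappa\,\E w(U)|\le C\,\E[w(U)Q],\qquad
Q:=\beta\nrm{V-\Sigma}+\beta^3\max_j\sum_iD_{ij}^4 .
\]

\emph{Step 2: choice of the speed.} The vectors $D_i/2$ satisfy \eqref{eq:cond}.
By Lemma~\ref{lem:conc}, $Q\le Ch$ outside an event of probability at most
$4e^{-2\ell}$. On that event we use the deterministic bound
$w(U)Q\le\beta Q\le20N+\ell\le21e^\ell$, which follows from $\beta\nrm{D_i}\le2$
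and $\beta^2\nrm{\E V-\Sigma}\le\ell$. So there is an absolute constant $C_1$
such that, for all $y$, $\kappa$ and $\theta$,
\[
|\varphi'(\theta)-\kappa\,\E w(U)|\le C_1h\,\E w(U)+Ce^{-\ell}.
\]
For $\kappa=C_1h$ this gives $\varphi'\ge-Ce^{-\ell}$, and for $\kappa=-C_1h$ it
gives $\varphi'\le Ce^{-\ell}$. Comparing $\varphi(1)$ with $\varphi(0)$ in the
two cases, we obtain for every $y$
\begin{equation}\label{eq:smooth}
\E f(G-y+C_1h)-Ce^{-\ell}\le\E f(T-y)\le\E f(G-y-C_1h)+Ce^{-\ell}.
\end{equation}

\emph{Step 3: removal of the smoothing.} Since $\beta h=\ell$ and $d\le e^\ell$,
\[
f(x+2h)-e^{-\ell}\le\one\{x\le0\}\le f(x-2h)+e^{-\ell}.
\]
Using this once for $T$ and once for $G$ turns \eqref{eq:smooth} into
$((C_1+4)h,Ce^{-\ell})$-closeness.
\end{proof}

\begin{lemma}\label{lem:anti}
If $\Sigma$ has unit diagonal, then for all $y\in\R^d$ and $r\ge0$,
\[
\Prob\{G\le y+r\}-\Prob\{G\le y\}\le r\sqrt{2\log(d+1)} .
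\]
\end{lemma}

\begin{proof}
Evaluate $f$, $\pi_j$ and $w$ at $G-y$. Integration by parts and
$\Sigma_{jk}\le1$ give
\[
\E\sum_jG_j\pi_j
=\beta\,\E\Bigl[\sum_j\pi_j-\sum_{j,k}\Sigma_{jk}\pi_j\pi_k\Bigr]
\ge\beta\,\E\bigl[(1-f)-(1-f)^2\bigr]=\E w .
\]
The left side is at most $\E\max\{0,G_1,\dots,G_d\}$. By Jensen's inequality this
is at most $\inf_{t>0}t^{-1}\log\bigl((d+1)e^{t^2/2}\bigr)=\sqrt{2\log(d+1)}$.
As $y$ is arbitrary, the same number bounds
$\frac{d}{dr}\E f(G-y-r)=\E w(G-y-r)$. Integrate in $r$ and let $\beta\to\infty$,
noting that $f(G-y)\to\one\{G\le y\}$ almost surely for each $y$.
\end{proof}

\section{Concentration result}\label{sec:conc}

We use Bernstein's inequality \cite[Theorem~2.10]{BLM} in the following form. If
$\eta_i$ are independent real variables with $|\eta_i|\le M$ and
$\sum_i\E\eta_i^2\le v$, then for $x>0$
\begin{equation}\label{eq:bernstein}
\Prob\Bigl\{\Bigl|\sum_i(\eta_i-\E\eta_i)\Bigr|>\sqrt{2vx}+2Mx\Bigr\}\le2e^{-x}.
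\end{equation}

\begin{lemma}\label{lem:conc}
Let independent vectors $\xi_i\in\R^d$, not necessarily centered, satisfy
\eqref{eq:cond}. Then, with probability at least $1-4e^{-2\ell}$,
\[
\Bigl\lVert\sum_i\bigl(\xi_i\xi_i^T-\E\xi_i\xi_i^T\bigr)\Bigr\rVert_\infty
\le Cb\sqrt\ell\qquad\text{and}\qquad\max_j\sum_i\xi_{ij}^4\le Cb^2 .
\]
\end{lemma}

\begin{proof}
Take $x=4\ell$ in \eqref{eq:bernstein} and recall that $b\ell^{5/2}\le1$. For
$\eta_i=\xi_{ij}\xi_{ik}$ we may use $M=b^2\ell^2$ and $v=b^2$, so the deviation
is at most $C(b\sqrt\ell+b^2\ell^3)\le Cb\sqrt\ell$. For $\eta_i=\xi_{ij}^4$ we
may use $M=b^4\ell^4$ and $v=b^6\ell^4$, so the deviation is at most
$C(b^3\ell^{5/2}+b^4\ell^5)\le Cb^2$, while the mean is at most $b^2$. The total
failure probability is at most $2(d^2+d)e^{-4\ell}\le4e^{-2\ell}$.
\end{proof}

\end{document}
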